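# The best accuracy of Fourier registration on simple compact Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two noisy images of an unknown template on a compact Lie group differ by a shift. Bigot, Loubes and Vimond recover this shift at the parametric rate, for a fixed smooth template whose nonzero Fourier coefficients are invertible. We determine how far this can be improved when the group is connected, simple and has trivial centre, as SO(3) does. Under a quantitative form of invertibility, and for every power spectrum known up to a constant factor, we find the minimax accuracy up to constant factors in the error and in the noise level. It is the minimiser of an explicit function Φ(r) + β log(1/r). The result is non-asymptotic, needs no smoothness, and allows an isotropic blur with unknown phases. For isotropic Gaussian templates with known spectrum and known blur, the critical value of β is exactly the dimension of the group. On the circle, both minimax bounds are false.

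## 1 Introduction

Registration is the estimation of the transformation that relates noisy views of one object. When the object is unknown and the transformations form a compact Lie group G, the problem is semiparametric. Following work on shifted curves [8], [22], Bigot, Loubes and Vimond [4] proposed to match the Fourier coefficients of the images. They obtain consistency and asymptotic normality as the noise level ε tends to zero, and efficiency is studied in [5]. Their template is fixed and smooth, and each of its Fourier coefficients is either zero or an invertible matrix. They also ask whether a Cramér–Rao bound could establish optimality in a non-asymptotic sense.

At a given noise level, however, a distant shift may fit better than the true one. Such threshold effects are classical for time delays [11], [23], and have been analysed as phase transitions [14]. Cramér–Rao and Ziv–Zakai lower bounds for translated Gaussian images are given in [1]. Sharp recovery thresholds are known for finite groups, for instance for cyclic shifts of a white template [17]; see also [19], [20]. Registration under an unknown symmetric blur is treated algorithmically in [15]. We know of no earlier matching upper and lower bounds that hold for every power spectrum on a continuous group.

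This paper proves such bounds for simple groups with trivial centre. A quantitative version of the invertibility condition of [4] rules out approximate symmetries at all frequencies at once. The best accuracy is then given by a single formula, which covers the parametric rate, the faster rates of rough templates, and the thresholds. Both bounds rest on an estimate for characters that is uniform in the representation and in the group element.

Section 2 describes the model and the criterion. Section 3 states the results and shows that they fail on the circle. Examples are worked out in Section 4, the proofs are in Section 5, and Section 6 lists some open questions.

## 2 A shift model with blur and a weighted matching criterion

### 2.1 Fourier blocks

Let G be a compact connected simple Lie group with trivial centre, of dimension p and rank q. Examples are SO(2n+1), PSU(n) and G₂. We use the Haar probability measure and the bi-invariant Riemannian metric of diameter 1. The distance from g to the identity is written |g|.

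For a non-trivial irreducible unitary representation π, let $d_\pi$ be its dimension and $\chi_\pi$ its character. Its *frequency* is $\lambda_\pi=\sup_{|X|=1}\|d\pi(X)\|_{op}$, the length of its highest weight. Put $\delta_\pi(r)=\min(1,\lambda_\pi r)$, so that

$$\|\pi(g)-I\|_{op}\le\min(2,\lambda_\pi|g|)\le 2\delta_\pi(|g|).\tag{1}$$

There are $O(\Lambda^q)$ representations of frequency at most Λ.

In all sums, π runs over the non-trivial irreducible representations, one from each conjugate pair. The *block* $H_\pi$ consists of the real functions in the span of the coefficients of π and $\bar\pi$. If π is self-conjugate, we set $\mathbb F_\pi=\mathbb R$, and $H_\pi$ has real dimension $N_\pi=d_\pi^2$. Otherwise $\mathbb F_\pi=\mathbb C$ and $N_\pi=2d_\pi^2$.

Write $\pi(u)=\int u(g)\pi(g^{-1})\,dg$. Scalar multiplication of $\pi(u)$ makes $H_\pi$ a Hilbert space over $\mathbb F_\pi$, with product

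$$(u,v)=\frac{N_\pi}{d_\pi}\operatorname{Tr}\big(\pi(u)\pi(v)^*\big).$$

The real part of this product is the $L^2$ product. The shift $U_hu=u(h^{-1}\cdot)$ is an $\mathbb F_\pi$-linear isometry, and $\pi(U_hu)=\pi(u)\pi(h)^{-1}$. An *isotropic blur* is a linear operator that commutes with left and right shifts. It acts on each block as a scalar of $\mathbb F_\pi$.

### 2.2 The model and the invertibility condition

We observe two images in white noise of level ε. After division by ε, their blocks are

$$y_{1,\pi}=\sqrt{E_{1,\pi}}\,u_\pi+Z_{1,\pi},\qquad y_{2,\pi}=\sqrt{E_{2,\pi}}\,b_\pi U_{h^*}u_\pi+Z_{2,\pi}.\tag{2}$$

The $Z_{j,\pi}$ are independent standard Gaussian vectors of the real space $H_\pi$. The nominal energies $E_{j,\pi}\ge0$ are given. The shift $h^*\in G$ and the normalised template $u=(u_\pi)$ are unknown. We consider two cases.

* **Known blur:** $b_\pi=1$ for all π.
* **Unknown blur:** the $b_\pi\in\mathbb F_\pi$ are unknown, with $1/\kappa\le|b_\pi|\le\kappa$.

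The model of [4] with two images is the first case, with $E_{1,\pi}=E_{2,\pi}$.

Let θ = θ(G) ∈ (0,1/2] be the constant of Lemma 1 below, and let κ ≥ 1. We impose the following condition on every block.

**(I)** The matrix $M_\pi=\sqrt{N_\pi}\,\pi(u_\pi)$ is invertible, $\|M_\pi\|_{op}\le\kappa$, and at most $\theta d_\pi$ of its singular values are smaller than 1/κ.

Let $\Theta_\kappa$ be the set of parameters $(h^*,u,b)$ allowed by these conditions. Since $\|u_\pi\|^2=\|M_\pi\|_{HS}^2/d_\pi$, we have $\kappa^{-2}/2\le\|u_\pi\|^2\le\kappa^2$. So the true energies are known up to a constant factor.

A template f whose nonzero Fourier coefficients have condition number at most κ satisfies (I), with $E_{j,\pi}=\|f_\pi\|^2/\varepsilon^2$. Central functions satisfy it with κ = 1.

We also consider the *Gaussian template*, in which the $u_\pi\sim N(0,I/N_\pi)$ are independent. This is the isotropic Gaussian field with the given spectrum. It satisfies (I) with probability close to one when κ is large (Lemma 3).

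### 2.3 The critical radius

Define

$$s_\pi=\frac{E_{1,\pi}E_{2,\pi}}{N_\pi+E_{1,\pi}+E_{2,\pi}},\qquad t_\pi=\begin{cases}s_\pi/2&\text{(known blur)},\\ \min(s_\pi,s_\pi^2)/2&\text{(unknown blur).}\end{cases}$$

Our only assumption on the energies is $\sum s_\pi<\infty$, which holds if either image is square integrable. Put

$$\Phi(r)=\sum_\pi t_\pi\min(1,\lambda_\pi^2r^2).$$

For β > 0, the *critical radius* is

$$r_\beta=\text{the largest minimiser over }0<r\le1\text{ of }\ \Phi(r)+\beta\log(1/r).\tag{3}$$

It exists because the function is continuous and tends to infinity at 0. The term Φ(r) measures the loss of fit caused by an error of size r. For β = p, the second term is, up to a constant, the entropy of G at resolution r.

The following rule is convenient in examples. Fix β and a > 0.

$$\text{If }\Phi(r_0)\lesssim1\text{ and }\Phi(xr_0)\gtrsim x^a\text{ for }1\le x\le1/r_0,\text{ then }r_\beta\asymp r_0.\tag{4}$$

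Both directions follow from $\Phi(r_\beta)-\beta\log(r_\beta/r_0)\le\Phi(r_0)$.

### 2.4 The empirical criterion

Let $r=r_\beta$ and

$$T_\pi(h)=\frac{(y_{2,\pi},U_hy_{1,\pi})}{\sqrt{N_\pi+E_{1,\pi}+E_{2,\pi}}}.$$

For known and unknown blur respectively, set

$$S(h)=\sum_{\lambda_\pi\le1/r}\sqrt{s_\pi}\,\Re T_\pi(h),\qquad S(h)=\sum_{\lambda_\pi\le1/r}\min(1,s_\pi)\,|T_\pi(h)|^2.\tag{5}$$

The estimator $\hat h_\beta$ maximises S over a maximal r-separated set Γ ⊂ G. For known blur, this amounts to minimising the criterion of [4] with cut-off 1/r and with the classical weights of Knapp and Carter [13].

## 3 Upper and lower bounds for the registration error

In the three theorems, G is compact, connected and simple, with trivial centre.

**Theorem 1.** *There is $\kappa_0=\kappa_0(G)$ with the following property. For κ ≥ 1 and 0 < γ < 1/2, there are positive constants $\beta_+$, C and c, depending only on G, κ and γ, such that for all energies, with known or unknown blur:*

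*(i) For every parameter in $\Theta_\kappa$,*
$$P\big(|h^{*-1}\hat h_{\beta_+}|>C\,r_{\beta_+}\big)\le\gamma .$$

*(ii) If $\kappa\ge\kappa_0$, then for every estimator $\hat h$ there is a parameter in $\Theta_\kappa$ such that*
$$P\big(|h^{*-1}\hat h|\le c\,r_{p/3}\big)\le\gamma .$$

The two radii differ only through a constant factor in the noise level. Indeed, multiplying all energies by A ≥ 1 multiplies each $t_\pi$ by at least A. Increasing the $t_\pi$ adds a nondecreasing function to Φ, and so cannot increase $r_\beta$. With $A=\max(1,3\beta_+/p)$, the radius $r_{\beta_+}$ at noise level $\varepsilon/\sqrt A$ is therefore at most $r_{p/3}$ at noise level ε.

The radius can jump as β varies, so the exact constant is of interest. For Gaussian templates it is the dimension of the group.

**Theorem 2.** *Consider the Gaussian template with known blur, and let 0 < γ < 1/2. For all energies, with positive constants C and c depending only on G, β and γ:*

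*(i) If β > p, some estimator satisfies $P(|h^{*-1}\hat h|>Cr_\beta)\le\gamma$ for every $h^*$.*

*(ii) If β < p, every estimator satisfies $P(|h^{*-1}\hat h|\le cr_\beta)\le\gamma$ for some $h^*$.*

Thus the accuracy depends on a block only through the two numbers $t_\pi$ and $\lambda_\pi$. Arithmetic relations between frequencies play no role. The reason is the following estimate.

**Theorem 3.** *There are C, c > 0, depending only on G, such that for every non-trivial irreducible π and every g ≠ 1,*
$$\frac{|\chi_\pi(g)|}{d_\pi}\le\frac{C}{\lambda_\pi|g|},\qquad d_\pi\ge c\lambda_\pi .$$

For fixed g, the decay of normalised characters is due to Ragozin [16], with rates given by Hare [10]. Uniform estimates of a similar kind for spherical functions on complex groups are in [6]. The form above may be known to specialists. We include a short proof, since we need it when g is close to the identity and the highest weight is close to a wall.

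### 3.1 Abelian groups: both bounds fail on the circle

The definitions of Section 2 make sense for $G=\mathbb R/\mathbb Z$, where the block of index n has frequency of order n. Take known blur and equal energies in the two images.

*The upper bound fails.* Give energy n to the blocks n and n+1, and zero to the others. Then $\Phi(r)\asymp n\min(1,n^2r^2)$, and (4) gives $r_\beta\asymp n^{-3/2}$. But the Kullback divergence between the shifts 0 and 1/n is O(1/n), even for a known template. So the accuracy o(1/n) cannot be reached.

*The lower bound fails.* Give energy 1 to the blocks $n_k=2^{Mk}$ and $n_k+1$, for 1 ≤ k ≤ K. Then $\Phi(1)-\Phi(r)\lesssim M^{-1}\log(1/r)$. For fixed β and large M, it follows that $r_\beta=1$ for all K.

Now put $c_n=(y_{2,n},y_{1,n})$. The K products $c_{n_k+1}\overline{c_{n_k}}$ are independent and have bounded variance. Their means are positive multiples of $e^{-2\pi ih^*}$, with moduli bounded below. The argument of their average estimates $h^*$ with error $O_P(K^{-1/2})$.

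So on the circle, beats between weak high frequencies reveal the shift. Theorem 1(ii) shows that on a simple group they cannot improve the minimax accuracy.

## 4 Some illustrative examples

### 4.1 A single representation

Consider the Gaussian template with known blur and a single active block, whose frequency λ tends to infinity. Fix η > 0.

* If $s\le(2p-\eta)\log\lambda$, take $p-\eta/2<\beta<p$. Then t < β log λ, so $r_\beta=1$. No estimator is uniformly consistent.
* If $s\ge(2p+\eta)\log\lambda$, take $p<\beta<p+\eta/2$. For large λ the minimum in (3) is at $r_\beta=\sqrt{\beta/s}\,/\lambda$. The error is $O_P(1/(\lambda\sqrt s))$.

For SO(3) and the representation of degree ℓ, with energy E in both images, the jump occurs at

$$E\sim(2\ell+1)\sqrt{6\log\ell}.$$

Just below this level, the asymptotic covariance of [4] suggests an error of order $1/(\ell\sqrt E)=o(\ell^{-3/2})$, whereas the best possible error is of order one. Fisher information therefore does not describe the non-asymptotic accuracy.

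### 4.2 Power-law spectra

Let $E_{2,\pi}=\varepsilon^{-2}N_\pi\lambda_\pi^{-p-2\nu}$, which corresponds to an image of smoothness ν > 0. The *minimax rate* below is meant in the sense of Theorem 1, with $\kappa\ge\kappa_0$ and ε → 0.

**Corollary 1.** *(a) Suppose $E_{1,\pi}=E_{2,\pi}$. With known or unknown blur, the minimax rate is*
$$\varepsilon^{(p+2)/(p+2\nu)}\ \ (\nu<1),\qquad \varepsilon/\sqrt{\log(1/\varepsilon)}\ \ (\nu=1),\qquad\varepsilon\ \ (\nu>1).$$

*(b) Suppose ν < 1 and the first image is a clean reference, in the sense that $E_{1,\pi}\ge N_\pi+E_{2,\pi}$ for all π. With known blur the rate is $\varepsilon^{1/\nu}$. With unknown blur it is $\varepsilon^{(q+2)/(q+2\nu)}$ if q + 4ν > 2. In the remaining cases G = SO(3), and the rate with unknown blur is $\varepsilon^2/\sqrt{\log(1/\varepsilon)}$ for ν = 1/4 and $\varepsilon^{4/(1+4\nu)}$ for ν < 1/4.*

For these spectra, the cost of an unknown template is governed by the dimension of G, and the cost of an unknown blur by its rank.

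*Proof.* For a suitable constant D, each shell $\Lambda<\lambda_\pi\le D\Lambda$ with Λ ≥ 1 contains $\asymp\Lambda^q$ blocks. By Weyl's dimension formula they all have $N_\pi\lesssim\Lambda^{p-q}$, and a fixed proportion have $N_\pi\asymp\Lambda^{p-q}$.

In (b) we have $s_\pi\asymp E_{2,\pi}$. With known blur this gives $\Phi(r)\asymp\varepsilon^{-2}r^{2\nu}$, and (4) applies.

In the other cases, put k = p in (a), k = q in (b), and $K=\varepsilon^{-2/(k+2\nu)}$. The sum of the $t_\pi$ over a shell has order

$$\varepsilon^{-2}\Lambda^{-2\nu}\min\big(1,(K/\Lambda)^{k+2\nu}\big).$$

In (a) with unknown blur and Λ > K, this is only an upper bound, which suffices.

Suppose k + 4ν > 2, as always holds in (a). Then the frequencies up to K contribute a fixed proportion of $\mathcal I=\sum t_\pi\lambda_\pi^2$. Moreover $\mathcal I$ has order $K^{k+2}$, $\varepsilon^{-2}\log(1/\varepsilon)$ or $\varepsilon^{-2}$ according as ν < 1, ν = 1 or ν > 1. We have

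$$\mathcal I\min(r,1/K)^2\lesssim\Phi(r)\le\mathcal Ir^2,$$

and $\mathcal I/K^2$ exceeds a positive power of 1/ε. So (4) applies with $r_0=\mathcal I^{-1/2}$.

If k = 1 and r ≤ 1/K, then $\Phi(r)\asymp\varepsilon^{-4}r^{1+4\nu}$ for ν < 1/4, and $\Phi(r)\asymp\varepsilon^{-4}r^2\log(2/(rK))$ for ν = 1/4. Since $\Phi(1/K)\asymp K$, rule (4) applies again. ∎

The rate ε in (a) is that of [4]. The exponent 1/ν in (b) is the classical one for a known template [11].

## 5 Proofs

The index π is dropped when only one block is involved. The letters C and c denote positive constants that never depend on the energies.

### 5.1 Characters and approximate symmetries

**Proof of Theorem 3.** We may assume that g lies in a fixed maximal torus. As the centre is trivial, the roots embed this torus in a product of circles. Hence some root α satisfies $|\alpha(g)-1|\ge c|g|$.

Let V be the space of π, and let D be a root vector for α. Then $\pi(g)D=\alpha(g)D\pi(g)$ on V. So the trace of π(g) on the image of D is α(g) times its trace on V/ker D. This can be written

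$$(1-\alpha(g))\chi(g)=\operatorname{Tr}\big(\pi(g)\mid\operatorname{coker}D\big)-\alpha(g)\operatorname{Tr}\big(\pi(g)\mid\ker D\big).$$

Consequently

$$|1-\alpha(g)|\,|\chi(g)|\le2\dim\ker D.\tag{6}$$

To bound the kernel we use a standard fact [9]. The sum $\bigoplus_\mu V_\mu$ of the irreducible modules of $\mathfrak g_{\mathbb C}$, over all dominant weights, is a commutative integral domain with $V_\mu V_{\mu'}\subset V_{\mu+\mu'}$, on which $\mathfrak g_{\mathbb C}$ acts by derivations. It is the algebra of regular functions on the simply connected complex group that are invariant under a maximal unipotent subgroup.

Write $V=V_\mu$. Let n be the largest coefficient of μ in the basis of fundamental weights, attained at ω. Then $n\asymp\lambda$. Since $\mathfrak g_{\mathbb C}$ is simple, D acts on $V_\omega$ as a nonzero nilpotent operator. Choose $x,y\in V_\omega$ with Dy = x ≠ 0 and Dx = 0. Consider the map

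$$(\ker D|_{V_\mu})^{n+1}\to V_{\mu+n\omega},\qquad(v_0,\dots,v_n)\mapsto\sum_i x^{n-i}y^iv_i .$$

It is injective. Indeed, if i is the largest index with $v_i\ne0$, then $D^i$ sends the sum to $i!\,x^nv_i\ne0$.

The weight μ − nω is dominant. So each of the (p−q)/2 factors in Weyl's dimension formula at most doubles when μ is replaced by μ + nω. Therefore

$$(n+1)\dim\ker D\le2^{(p-q)/2}d .$$

With (6), this gives the first assertion. The second follows because ker D ≠ 0. ∎

**Lemma 1.** *There is θ = θ(G) ∈ (0,1/2] such that, under (I), for every block and every g,*
$$c\kappa^{-2}\delta(|g|)^2\le\|u\|^2-|(u,U_gu)|\le\|u\|^2-\Re(u,U_gu)\le2\kappa^2\delta(|g|)^2,$$
*where c depends only on G.*

*Proof.* The last inequality follows from (1). Write δ = δ(|g|) and

$$\ell(g)=d^{-1/2}\min_{|z|=1}\|\pi(g)-zI\|_{HS}=\big(2-2|\chi(g)|/d\big)^{1/2}.$$

The first expression shows that $\ell(g^n)\le n\ell(g)$. We claim that $\ell(g)\ge c_0\delta$ for some $c_0=c_0(G)\in(0,1]$.

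By Theorem 3, there is $C_0$ such that ℓ(g) ≥ 1 whenever $\lambda|g|\ge C_0$. Suppose $0<\lambda|g|<C_0$, and that $2C_0/\lambda$ is smaller than the injectivity radius. For $n=\lceil C_0/(\lambda|g|)\rceil$ we have $|g^n|=n|g|$. Thus $\ell(g)\ge1/n\ge\lambda|g|/(2C_0)$.

Only finitely many representations remain. Each is faithful, so π(g) is scalar only for g = 1. Also Tr dπ(X) = 0, which gives

$$\ell(\exp X)^2=\|d\pi(X)\|_{HS}^2/d+O(|X|^3).$$

For these representations the claim follows by compactness.

Now fix z with |z| = 1. All eigenvalues of π(g) are within 2δ of 1. If |z−1| ≥ 3δ, they are all at distance at least δ from z. Otherwise they are all within 5δ of z, and their mean square distance to z is at least $c_0^2\delta^2$. In both cases, a proportion at least $2\theta:=c_0^2/50$ of them are at distance at least $c_0\delta/2$ from z.

Put $B=I-z\pi(g)^{-1}$. Then $BB^*\ge(c_0\delta/2)^2P'$ for an orthogonal projection P′ of rank at least 2θd. By (I), $M^*M\ge\kappa^{-2}P$ for an orthogonal projection P of rank at least (1−θ)d. Since Tr PP′ ≥ θd,

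$$d^{-1}\|MB\|_{HS}^2\ge\theta\kappa^{-2}(c_0\delta/2)^2 .$$

Finally, $2\|u\|^2-2|(u,U_gu)|$ is the minimum of the left side over the unit scalars z of $\mathbb F$. ∎

### 5.2 The minimax upper bound

From now on $r=r_\beta$ and $\varphi(x)=\sum_{\lambda_\pi\le1/r}t_\pi\delta_\pi(x)^2$.

**Lemma 2.**

*(a) $\varphi(r)=r^2\sum_{\lambda_\pi\le1/r}t_\pi\lambda_\pi^2\le\beta/2$.*

*(b) $\varphi(x)\ge\beta\log(x/r)$ for r ≤ x ≤ 1.*

*(c) For x ≥ 1 and 0 < η < 1,*
$$\sum_{1<\lambda_\pi r\le x}t_\pi\le\frac{\beta\log(x/\eta)}{1-\eta^2}.$$

*Proof.* By minimality, $\Phi(x)-\Phi(r)\ge\beta\log(x/r)$. For x ≥ r, the blocks with λ > 1/r cancel on the left. This gives (b).

For r′ < r, minimality gives $\Phi(r)-\Phi(r')\le\beta\log(r/r')$, and every block contributes a nonnegative amount to the left side. Keeping the blocks with λ ≤ 1/r and letting r′ ↑ r gives (a). Keeping those with 1 < λr ≤ x and taking r′ = ηr/x gives (c). ∎

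**Proof of Theorem 1(i).** In this proof the constants depend on G, κ and γ, but not on β. Put $V=N+E_1+E_2$. We have T(h) = μ(h) + ξ(h), where

$$\mu(h)=\sqrt s\,b\,(U_{h^*}u,U_hu),\qquad\xi(h)=\frac{\sqrt{E_2}\,b\,(U_{h^*}u,U_hZ_1)+(Z_2,U_hy_1)}{\sqrt V}.$$

*Truncation.* We have $P(\|Z_1\|^2>AN)\le2^{N/2}e^{-AN/4}$, and $N\ge c\lambda^2$ by Theorem 3. So for a large constant A, the event

$$\Omega=\{\|Z_{1,\pi}\|^2\le AN_\pi\text{ for all }\pi\}$$

has probability at least 1 − γ/4. In the last term of ξ, replace $y_1$ by $y_1\mathbf 1\{\|Z_1\|^2\le AN\}$, whose squared norm is at most CV. Let $\tilde S$ be the resulting criterion. It equals S on Ω.

The modified processes ξ are centred and independent across blocks. Conditioning on $Z_1$ shows that $\mathbb E|\xi(h)|^2$ does not depend on h. Let $\delta=\delta(|h^{-1}h'|)$, and let $\psi_2,\psi_1$ denote the sub-Gaussian and sub-exponential norms. The same conditioning and (1) give

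$$\|\xi(h)\|_{\psi_2}\le C,\qquad\|\xi(h)-\xi(h')\|_{\psi_2}\le C\delta.$$

Also $|\mu(h)|\le C\sqrt s$ and $|\mu(h)-\mu(h')|\le C\sqrt s\,\delta$.

*Fluctuations.* Let Δ be the centred contribution of one block to $\tilde S(h)-\tilde S(h')$. For known blur, $\|\Delta\|_{\psi_2}\le C\sqrt s\,\delta$. For unknown blur, with w = min(1,s),

$$\Delta=2w\,\Re\big(\overline{\mu(h)}\xi(h)-\overline{\mu(h')}\xi(h')\big)+w\big(|\xi(h)|^2-|\xi(h')|^2\big).$$

Both terms are centred. The first has $\psi_2$ norm at most $Cw\sqrt s\,\delta$. The second has $\psi_1$ norm at most Cwδ ≤ C. Moreover $w^2(1+s)\le4t$. The standard exponential moment bounds [21, Chapter 2] and the Cauchy–Schwarz inequality give, in both cases,

$$\log\mathbb Ee^{a\Delta}\le Ca^2t\delta^2\qquad(0\le a\le c).\tag{7}$$

*Drift.* Let $g=h^{*-1}h$. One block contributes to $\mathbb E\tilde S(h^*)-\mathbb E\tilde S(h)$ the amount

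$$2t\big(\|u\|^2-\Re(u,U_gu)\big)\quad\text{or}\quad2t|b|^2\big(\|u\|^4-|(u,U_gu)|^2\big),$$

for known and unknown blur respectively. By Lemma 1, the total lies between cφ(|g|) and Cφ(|g|).

*Union bound.* Choose $h_0\in\Gamma$ within distance r of $h^*$. For integers j ≥ 0, let

$$\Gamma_j=\{h\in\Gamma:\ e^jr\le|h^{*-1}h|<e^{j+1}r\}.$$

This set has at most $Ce^{pj}$ points, and it is empty unless $e^jr\le1$.

Take $h\in\Gamma_j$ and put $x=|h^{*-1}h|$. By Lemma 2, $2j\varphi(r)\le\varphi(x)$. So for j larger than a constant $j_0$,

$$\mathbb E\tilde S(h_0)-\mathbb E\tilde S(h)\ge c\varphi(x)-C\varphi(r)\ge c\varphi(x)/2 .$$

Also $|h^{-1}h_0|\le2x$ and φ(2x) ≤ 4φ(x). Sum (7) over the blocks and apply Chernoff's bound with a small constant a. This gives a constant $c_1>0$ such that

$$P\big(\tilde S(h)\ge\tilde S(h_0)\text{ for some }h\in\Gamma_j\big)\le C\exp\big(pj-c_1\varphi(e^jr)\big),\qquad j\ge j_0.\tag{8}$$

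Take $\beta=\beta_+:=(p+1)/c_1$. By Lemma 2(b), the right side is at most $Ce^{-j}$. Its sum over j ≥ n is at most γ/2 for a large constant n. Hence the error is smaller than $e^nr$ with probability at least 1 − γ. ∎

### 5.3 Gaussian templates

**Lemma 3.** *The probability that the Gaussian template satisfies (I) in all blocks tends to one as κ → ∞.*

*Proof.* In a suitable basis, M is a real, complex or quaternionic square matrix with independent Gaussian entries, normalised so that $\mathbb E\|M\|_{HS}^2=d$. As d → ∞, its norm is bounded in probability and its singular values follow the quarter-circle law [7]. In particular, the (⌊θd⌋+1)-th smallest singular value converges in probability to a positive constant.

Each singular value is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, there is a κ for which (I) fails with probability at most $Ce^{-cd}$. These probabilities are summable over π, since d ≥ cλ. In the finitely many blocks outside a small tail of this sum, M is almost surely invertible, and it suffices to increase κ. ∎

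In the rest of Section 5 the template is Gaussian. For unknown blur, we also draw the $b_\pi$ independently and uniformly among the unit scalars of $\mathbb F_\pi$.

Let x and y be the two observed blocks, rescaled to have identity covariance. Given b and the shift h,

$$y=\rho\,bU_hx+\sqrt{1-\rho^2}\,Z,\qquad\frac{\rho^2}{1-\rho^2}=\frac sN,$$

where x and Z are independent standard Gaussian vectors. Let $P_{\pi,h}$ be the law of (x,y), averaged over b. Let $Q_\pi$ be the law of two independent standard vectors, and put $L_\pi(h)=dP_{\pi,h}/dQ_\pi$. Expectation under the shift h is written $\mathbb E_h$.

**Lemma 4.** *For every block:*

*(a) $\log\mathbb E_{h'}L(h)\le2t\,|\chi(h^{-1}h')|/d+s^2/(2N)$.*

*(b) $\mathrm{KL}(P_h\|P_{h'})\le12\,t\lambda^2|h^{-1}h'|^2$.*

*(c) For known blur and |a| ≤ 1, $\log\mathbb E_hL(h)^a\le aI+a^2t$, where $I=\frac N2\log(1+s/N)$ satisfies $t-t^2/N\le I\le t$.*

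*Proof.* (a) Fix the two phases, and put $W=(bU_h)^{-1}b'U_{h'}$. By Gaussian integration, the Q-expectation of the product of the two likelihood ratios is $\det_{\mathbb R}(\mathrm{Id}-\rho^2W)^{-1}$. Its logarithm is

$$\sum_{k\ge1}\frac{\rho^{2k}}k\operatorname{Tr}_{\mathbb R}W^k\le\rho^2\operatorname{Tr}_{\mathbb R}W+\frac{N\rho^4}{2(1-\rho^2)}\le\rho^2\operatorname{Tr}_{\mathbb R}W+\frac{s^2}{2N}.$$

Here $\operatorname{Tr}_{\mathbb R}W=N\,\Re\big(\bar bb'\,\overline{\chi(h^{-1}h')}\big)/d$, and $N\rho^2\le s$. Put $R=|\chi(h^{-1}h')|/d$.

For known blur the first term is at most sR = 2tR. For unknown blur it is symmetrically distributed. The average of its exponential is then at most cosh(sR), which is at most $\exp(\min(s,s^2)R)=\exp(2tR)$.

(b) Given x, the vector $y/\sqrt{1-\rho^2}$ is a mixture of the laws N(bμ, Id), where $\mu=\sqrt{s/N}\,U_hx$. Define μ′ in the same way from h′. Then $\|\mu'\|=\|\mu\|$ and $\|\mu-\mu'\|\le\lambda|h^{-1}h'|\,\|\mu\|$. By convexity, the conditional divergence is at most $\|\mu-\mu'\|^2/2$. Since $\mathbb E\|\mu\|^2=s$, this proves (b) for known blur, and for unknown blur when s ≥ 1.

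For the remaining case we use a device from [2]. By Jensen's inequality, each mixture has density at least $e^{-\|\mu\|^2/2}$ with respect to the standard Gaussian law. Let $k(v)=\mathbb Ee^{v\Re b}$, so that 0 ≤ k′(v) ≤ sinh v for v ≥ 0. The conditional chi-square divergence is at most

$$2e^{\|\mu\|^2/2}\big[k(\|\mu\|^2)-k(|(\mu,\mu')|)\big]\le e^{\|\mu\|^2/2}\sinh(\|\mu\|^2)\,\|\mu-\mu'\|^2 .$$

For ‖μ‖ ≤ 1, the conditional Kullback divergence is therefore at most $2\|\mu\|^2\|\mu-\mu'\|^2$. For ‖μ‖ > 1 this bound follows from convexity. We conclude with $\mathbb E\|\mu\|^4\le3s^2$.

(c) Under $P_h$, the variable log L(h) has the law of $I+\frac\rho2\sum_{i=1}^N(v_i^2-w_i^2)$, where the $v_i,w_i$ are independent standard normal variables. Hence

$$\log\mathbb E_hL(h)^a=aI-\tfrac N2\log(1-a^2\rho^2)\le aI+a^2s/2 .$$

The bounds on I follow from $v-v^2/2\le\log(1+v)\le v$. ∎

### 5.4 The lower bounds

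**Proof of Theorems 1(ii) and 2(ii).** Assume β < p for known blur, and β < p/2 for unknown blur. Draw $h^*$ from the uniform law m on the ball of radius r about the identity. We show that a much smaller ball about $h^*$ carries little likelihood. The truncation at each scale is borrowed from the theory of multiplicative chaos [12], [3].

*Reference measure.* Call a block *low* if λr ≤ 1, and *high* otherwise. For k ≥ 0, the high blocks with $e^k<\lambda r\le e^{k+1}$ satisfy

$$\sum t_\pi\le C(k+1),\qquad N_\pi\ge ce^{2k},\tag{9}$$

by Lemma 2(c) and Theorem 3. Since $s^2\le2t+4t^2$, it follows that

$$\sum_{\rm high}s_\pi^2/N_\pi\le C.\tag{10}$$

Let Q be the product of the laws $P_{\pi,1}$ on the low blocks and $Q_\pi$ on the high blocks. Let $\mathcal L(h)$ be the density with respect to Q of the data under the shift h. It is the product of the block densities. By Lemma 4(a), the partial products form a martingale bounded in $L^2(m\otimes Q)$, so $\mathcal L$ is well defined and jointly measurable.

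Choose a ∈ (0,1], η ∈ (0,1) and $\beta_1,\beta_2$ such that

$$\frac{(1+a)\beta}{1-\eta}<\beta_1<\beta_2<p,$$

with a = 1 for unknown blur. Factor $\mathcal L=\mathcal L_{\le j}\mathcal L_{>j}$, where $\mathcal L_{\le j}$ involves the blocks with $\lambda r\le e^{(1+\eta)j}$.

*The likelihood at the true shift.* By Lemma 4(c) for known blur, and Lemma 4(a) for unknown blur, a high block satisfies

$$\log\mathbb E_{h^*}L(h^*)^a\le a(1+a)t+s^2/(2N).$$

By Lemma 2(c), the sum of the $t_\pi$ over the high blocks of $\mathcal L_{\le j}$ is at most βj/(1−η) + C. By (10) and Markov's inequality, the high part of $\mathcal L_{\le j}(h^*)$ exceeds $e^{\beta_1j}$ with probability at most $Ce^{-cj}$.

The logarithm of the low part has mean at most 6β, by Lemmas 4(b) and 2(a). As for any log-likelihood ratio, its negative part has mean at most 1. So the low part exceeds $e^{(\beta_2-\beta_1)n}$ with probability at most C/n. Therefore

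$$A_n=\{\mathcal L_{\le j}(h^*)\le e^{\beta_2j}\text{ for all }j\ge n\}$$

has probability at least 1 − C/n.

*The likelihood near the true shift.* Let j ≥ n and $e^{-j-1}r<|h^{*-1}h|\le e^{-j}r$. A change of measure gives

$$\mathbb E_{h^*}\big[\mathcal L_{\le j}(h)\,\mathbf 1\{\mathcal L_{\le j}(h^*)\le e^{\beta_2j}\}\big]\le e^{\beta_2j}\,\mathbb E_Q\mathcal L_{\le j}(h)=e^{\beta_2j}.$$

For the other blocks, Theorem 3 gives $|\chi(h^{-1}h^*)|/d\le Ce^j/(\lambda r)$. By Lemma 4(a), (9) and (10),

$$\log\mathbb E_{h^*}\mathcal L_{>j}(h)\le C+C\sum_{k\ge(1+\eta)j-1}(k+1)e^{j-k}\le C .$$

The two groups of blocks are independent, so $\mathbb E_{h^*}[\mathcal L(h)\mathbf 1_{A_n}]\le Ce^{\beta_2j}$.

Define

$$F_n(h')=\int_{|h'^{-1}h|\le e^{-n}r}\mathcal L(h)\,dm(h).$$

A ball of radius $e^{-j}r$ has m-measure at most $Ce^{-pj}$. Hence

$$\mathbb E_{h^*}[F_n(h^*)\mathbf 1_{A_n}]\le C\sum_{j\ge n}e^{(\beta_2-p)j}.$$

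We can thus choose a constant n such that $P(F_n(h^*)>\gamma/4)\le\gamma/4$.

*Conclusion.* Let $\hat h$ be any estimator, and let B be the ball of radius $e^{-n}r/2$ about it. Then

$$P\big(h^*\in B,\ F_n(h^*)\le\gamma/4\big)=\mathbb E_Q\int_B\mathcal L(h)\,\mathbf 1\{F_n(h)\le\gamma/4\}\,dm(h).$$

If the indicator is nonzero at some h′ ∈ B, then $\int_B\mathcal L\,dm\le F_n(h')\le\gamma/4$. So the integral never exceeds γ/4, and

$$P\big(|h^{*-1}\hat h|\le e^{-n}r/2\big)\le\gamma/2 .$$

This proves Theorem 2(ii). For Theorem 1(ii), take β = p/3. By Lemma 3, choose $\kappa_0$ so that the Gaussian template satisfies (I) with probability at least 1/2. Conditionally on this event, the last probability is at most γ. It is therefore at most γ for some parameter in $\Theta_{\kappa_0}\subset\Theta_\kappa$. ∎

### 5.5 The sharp upper bound

**Proof of Theorem 2(i).** We add to the criterion S a threshold test at each scale, in the manner of Shannon [18].

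Choose κ so that (I) holds with probability at least 1 − γ/4. Take Ω, $\Gamma_j$, $h_0$ and $\beta_+$ from Section 5.2. Inequality (8) holds for the present β, conditionally on any template satisfying (I).

Consider the integers j ≥ 1 with $e^jr\le1$. Call j *poor* if $\varphi(e^jr)<\beta_+j$. When $j\ge j_0$ is not poor, the right side of (8) is at most $Ce^{-j}$. It remains to deal with the poor scales.

Choose η > 0 and $\beta_1$ with $p<\beta_1<(1-2\eta)\beta$. For poor j, put

$$\Pi_j=\{\pi:e^{-(1-\eta)j}\le\lambda_\pi r\le1\},\qquad\tau_j=\sum_{\pi\in\Pi_j}t_\pi,\qquad L_j(h)=\prod_{\pi\in\Pi_j}L_\pi(h).$$

A block with $\lambda r<e^{-(1-\eta)j}$ satisfies $\delta(e^{(1-2\eta)j}r)^2\le e^{-2\eta j}\delta(e^jr)^2$. Hence

$$\varphi(e^{(1-2\eta)j}r)\le\tau_j+e^{-2\eta j}\beta_+j.$$

Using Lemma 2(b), and also $\tau_j\le\varphi(e^jr)$, we obtain

$$(1-2\eta)\beta j-C\le\tau_j\le\beta_+j.\tag{11}$$

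For $\pi\in\Pi_j$ we have $\lambda_\pi\ge\lambda_\pi e^jr\ge e^{\eta j}$. So $N_\pi\ge ce^{2\eta j}$, and (11) gives $\sum_{\Pi_j}t_\pi^2/N_\pi\le C$.

Say that h ∈ Γ *passes* if $L_j(h)\ge e^{\beta_1j}$ for every poor j ≥ n, where $n\ge j_0$ is a constant to be chosen. The estimator maximises S among the points that pass. It is arbitrary if none does.

*Wrong points at poor scales do not pass.* Let j ≥ n be poor and $h\in\Gamma_j$. For $\pi\in\Pi_j$, Theorem 3 gives $|\chi_\pi(h^{-1}h^*)|/d_\pi\le Ce^{-\eta j}$. By Lemma 4(a) and (11), $\mathbb E_{h^*}L_j(h)\le C$. Markov's inequality and a union bound show that some point of $\Gamma_j$ passes with probability at most $Ce^{(p-\beta_1)j}$.

*The point $h_0$ passes.* Choose a ∈ (0,1) with $(1-a)(1-2\eta)\beta>\beta_1$. By Lemma 4(c) and (11),

$$P_{h_0}\big(L_j(h_0)<e^{\beta_1j}\big)\le\exp\big(a\beta_1j-a(1-a)\tau_j+C\big)\le Ce^{-cj}.$$

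So $h_0$ fails with $P_{h_0}$-probability at most $Ce^{-cn}$. This event involves only blocks with λr ≤ 1. On these blocks, $\mathrm{KL}(P_{h^*}\|P_{h_0})\le6\beta$ by Lemmas 4(b) and 2(a). The elementary inequality

$$P(A)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(A))}$$

shows that, for large n, $h_0$ fails with $P_{h^*}$-probability at most C/n.

Altogether, outside an event of probability at most

$$\gamma/2+C/n+C\sum_{j\ge n}\big(e^{-j}+e^{(p-\beta_1)j}\big),$$

the point $h_0$ passes, and each point of $\bigcup_{j\ge n}\Gamma_j$ either fails or has a smaller value of S than $h_0$. The error is then smaller than $e^nr$. A large constant n makes the exceptional probability at most γ. ∎

## 6 Some perspectives and open questions

Our estimators use the nominal energies, and we have not studied adaptation to an unknown spectrum. The exact constant β = p is proved only for Gaussian templates with known blur. For unknown blur, a sharp statement would require replacing $t_\pi$ by an exact mutual information.

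We have treated two images defined on the group itself. For images on the sphere, each Fourier coefficient of the lifted template has rank at most one. Condition (I) then fails, and approximate symmetries have to be controlled in another way.

Finally, on a product of simple groups the accuracy may differ between the factors. It would be interesting to know whether a version of (3) with one radius for each factor holds there. The examples of Section 3.1 show that formula (3) itself does not extend to all compact Lie groups.
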